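# Sharp Approximation Rates for Hierarchically Compositional Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchically compositional kernel of Chen, Avron and Sindhwani nests rank-$r$ Nyström approximations along a partitioning tree. With one level, it is known to be more accurate than the Nyström method. We show that with two or more levels the comparison can be reversed by a power of $r$. Our setting is a Matérn kernel of Sobolev order $s>d/2$ on a convex body in fixed dimension $d\ge2$, with error measured in the $L^2$ operator norm. For the recommended randomized construction, applied to $n\le r^{O(1)}$ uniformly distributed points, the error is $r^{-(s+1/2)/d+o(1)}$ with high probability. The Nyström method achieves $r^{-2s/d+o(1)}$. At least the same gap separates the training matrices when $n\ge r^\gamma$ and $\gamma>1+1/(2s-d)$. The loss comes from confining landmarks to their own cells. Without this restriction, explicit landmarks achieve $r^{-2s/(d-1)}$ on shape-regular trees of any height, up to a logarithmic factor when $d=2$. This exponent is optimal for the matrix structure on such trees.

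## 1 Introduction

Kernel methods and Gaussian process models are limited by the cost of storing and factorizing an $n\times n$ matrix. A common remedy is to replace the kernel by a structured one. Chen, Avron and Sindhwani (2017) partition the domain recursively, keep the kernel exact on the smallest cells, and connect different cells through nested Nyström approximations with $r$ landmarks each. The result is positive-definite, and training takes $O(nr)$ memory and $O(nr^2)$ operations.

The Nyström method has the same costs, so the question is how much accuracy the hierarchy buys. Theorem 4 of Chen et al. shows that a tree of height one improves on the Nyström matrix approximation. Deeper trees are motivated by the expectation that nearby landmarks lose less information. We determine the rate that deeper trees achieve for Matérn kernels, and the best rate that they could achieve.

### 1.1 Preliminary

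Fix $d\ge2$, a real number $s>d/2$, and a convex body $S\subset\mathbb R^d$. Note that $s>1$. Write $\|v\|_t=\|(1-\Delta)^{t/2}v\|_{L^2}$ for the norm of $H^t=H^t(\mathbb R^d)$, and put $A=(1-\Delta)^s$. The Matérn kernel $k(x,y)=k(x-y)$ of smoothness $\nu=s-d/2$ is the fundamental solution of $A$ and the reproducing kernel of $H^s$. Other length scales amount to rescaling $S$. For a kernel $E$ on $S\times S$, we write $\|E\|$ for the norm of its integral operator on $L^2(S)$.

For a finite set $T$, let $P_T$ be the orthogonal projection of $H^s$ onto the span of $\{k(\cdot,t):t\in T\}$. Then $R_T=I-P_T$ projects onto the functions that vanish on $T$.

The partitioning tree is a perfect binary tree of height $L$, with root $0$ and $S_0=S$. Each nonleaf cell $S_i$ is cut in two by a hyperplane and has a landmark set $\underline X_i$, with projections $P_i$ and $R_i$. The children of the root are $1$ and $2$, and the hyperplane between them is the *first cut*. A node $i$ of depth $\ell$ has scale $\lambda_i=2^{-\ell/d}$.

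Define $\Phi_i:L^2(S_i)\to H^s$ by $\Phi_ig=A^{-1}g$. Its adjoint is restriction to $S_i$. Put $\Psi_i=\Phi_i$ at a leaf, and $\Psi_i=P_i[\Psi_j,\Psi_l]$ at a node with children $j,l$. The kernel $k_{\rm hier}$ of Chen et al. equals $k$ within each leaf, and its block on $S_j\times S_l$ is
$$\Psi_j^*P_i\Psi_l .$$
The Nyström kernel $k_{\rm Nys}$ with the root landmarks is $\Phi_0^*P_0\Phi_0$.

We use the following conditions, with parameters $\Gamma\ge2$ and $h>0$.

- **(A1)** Each $S_i$ has diameter at most $\Gamma\lambda_i$ and contains a ball of radius $\lambda_i/\Gamma$.
- **(A2)** For each nonleaf node, $\underline X_i\subset S_i$, and every point of $S_i$ is within $h\lambda_i$ of $\underline X_i$.
- **(A3)** At most $\Gamma h^{1-d}$ points of $\underline X_1$ are within $h$ of the first cut.

Under (A1), quasi-uniform sets of $r$ landmarks satisfy (A2) and (A3) with $h$ of order $r^{-1/d}$, after enlarging $\Gamma$.

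Unless stated otherwise, constants $C$ and $1/c$, including those hidden in $\lesssim$ and $\asymp$, are at most $\Gamma^p$ for some $p=p(d,s,S)$. In particular, they do not depend on $L$. A constant $c$ in a hypothesis is sufficiently small. We assume $h\le c$ throughout.

### 1.2 Existing Analyses

The first relevant line of work concerns the kernel itself. Besides the comparison above, Chen et al. (2017) prove positive-definiteness and develop fast algorithms. Chen and Stein (2023) extend these to Gaussian random fields. To our knowledge, no convergence rate in $r$ has been published for the nested construction.

The second concerns interpolation on a single domain. Sampling inequalities (Narcowich et al., 2005) give order $s$, which doubles for targets that satisfy hidden boundary conditions (Schaback, 2018; Karvonen et al., 2025; Wenzel, 2026). For surface splines of integer order $m$ on smooth domains, Johnson (1998, 2001) showed that the $L^2$ order for general smooth targets is $m+1/2$. Hangelbroek (2008) restored the full order in the disk by adding centers near the boundary. Johnson's boundary effect is the mechanism behind our exponent. It does not by itself give a lower bound for a hierarchy, where arbitrarily many interpolation errors meet along one cut and might cancel.

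The third concerns screening. The multi-resolution approximation of Katzfuss (2017) conditions on the knots of all ancestors of a cell, and he recommends placing knots near cell boundaries. We use both ideas. Schäfer et al. (2021) note the absence of error bounds for that method, and prove screening estimates for a different, sparse Cholesky, structure.

### 1.3 Results of This Paper

For fixed $\Gamma$ and $L\ge2$, with at most $r$ landmarks per node, our results under (A1) are as follows.

| Kernel and landmarks | Error | Statement |
|---|---|---|
| Nyström, quasi-uniform | $\lesssim r^{-2s/d}$ | classical |
| Hierarchical, quasi-uniform in each cell; any height | $\asymp r^{-(s+1/2)/d}$ | Theorem 5 |
| Hierarchical, any placement satisfying (A2) with $h\asymp r^{-1/d}$; fixed height, $d\ge3$ | $\ge r^{-(s+1/2)/(d-1)-o(1)}$ | Theorem 6 |
| Hierarchical, best placement in $S$; any height | $\asymp r^{-2s/(d-1)}$, up to logarithms if $d=2$ | Theorem 8, Proposition 9 |

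The second and third rows are polynomially worse than the first, and the last is polynomially better. Theorem 11 extends the second row to the random cuts and random landmarks recommended by Chen et al. For example, for the exponential kernel on uniform data, that construction converges like $r^{-1/2-1/d}$, against $r^{-1-1/d}$ for the Nyström method, up to factors $r^{o(1)}$.

## 2 Error of the Hierarchically Compositional Kernel

We assume (A1) and (A2) in this section. The Nyström error is quadratic in the residual $R_0\Phi_0$. The hierarchical error also has terms that are linear in the residuals, and these determine the rate.

### 2.1 Residuals on a Cell

We begin with a standard sampling inequality, in the weighted form needed later.

**Lemma 1.** *There is a constant $c_0$ with the following property. Let $Q$ be a cell, and let $\varepsilon:Q\to(0,\operatorname{diam}Q]$ be $\frac14$-Lipschitz. Let $T\subset Q$ be finite, with every $x\in Q$ within $c_0\varepsilon(x)$ of $T$. Then, for $v\in H^s$,*
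$$\int_Q\varepsilon^{-2s}v^2\lesssim\|v\|_s^2+\sum_{t\in T}\varepsilon(t)^{d-2s}v(t)^2 .$$

*Proof.* Let $B=B(x,\varepsilon(x))$ with $x\in Q$. By (A1) and convexity, $B\cap Q$ contains a ball of radius $\varepsilon(x)/\Gamma^2$. For small $c_0$, Markov's polynomial inequality on that ball gives $\sup_B|p|\lesssim\max_{T\cap B}|p|$ for polynomials of degree less than $\lceil s\rceil$. By the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding, some such polynomial satisfies $\sup_B|v-p|\lesssim\varepsilon(x)^{s-d/2}|v|_{H^s(B)}$. Here $|\cdot|_{H^s(B)}$ is the top-order seminorm. Hence
$$\sup_Bv^2\lesssim\max_{T\cap B}v^2+\varepsilon(x)^{2s-d}|v|_{H^s(B)}^2. \tag{1}$$
Cover $Q$ by such balls with bounded overlap, multiply by $\varepsilon(x)^{d-2s}$, and sum. ∎

Lemma 1 gives $\|R_i\Phi_i\|\lesssim(h\lambda_i)^s$, and in particular $\|k-k_{\rm Nys}\|\lesssim h^{2s}$. The accumulated residual $D_i=\Phi_i-\Psi_i$ vanishes at leaves and satisfies $D_i=R_i\Phi_i+P_i[D_j,D_l]$. Since $\sqrt2\cdot2^{-s/d}<1$, induction from the leaves yields
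$$\|R_i\Phi_i\|+\|D_i\|\lesssim(h\lambda_i)^s. \tag{2}$$

Because the landmarks lie in their cells, $D_i^*f$ depends only on $f|_{S_i}$. For smoother $f$ it gains half an order, as in Johnson's theorem. We prove this by dilating the cell, in the spirit of the variational method of Savaré (1998). Put $N(f)=(\|f\|_s\|f\|_{s+1})^{1/2}$.

**Lemma 2.** *For $f\in H^{s+1}$, we have $\|D_i^*f\|_{L^2(S_i)}\lesssim(h\lambda_i)^sh^{1/2}N(f)$.*

*Proof.* Let $i$ be a nonleaf node. Let $\Pi$ project onto the closed span of $\{k(\cdot,x):x\in S_i\}$, and put $\mu=A\Pi f\in H^{-s}$. Then $\Pi f=f$ on $\overline{S_i}$, the pairing $\langle\mu,v\rangle$ depends only on $v|_{S_i}$, and $\langle\mu,f\rangle=\|\mu\|_{-s}^2\le\|f\|_s^2$.

Choose the origin so that $B(0,\lambda_i/\Gamma)\subset S_i$. For $0<\tau\le\frac12$, let $J_\tau$ push a distribution forward by $x\mapsto(1-\tau)x$, and then convolve it with a standard mollifier of radius $\tau\lambda_i/\Gamma$. By convexity, $w_\tau=J_\tau\mu$ is supported in $\overline{S_i}$. The Fourier transform shows that $J_\tau$ has norm at most $(1-\tau)^{-d/2}$ on both $H^{-s}$ and $L^2$, and norm $\lesssim(\tau\lambda_i)^{-s}$ from $H^{-s}$ to $L^2$.

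Let $\chi$ be a fixed smooth cutoff equal to one on $B(0,\operatorname{diam}S)$. Differentiating in $\tau$ gives $\|\chi(J_\tau^*f-f)\|_s\lesssim\tau\|f\|_{s+1}$. Therefore
$$\|\mu-w_\tau\|_{-s}^2=\|w_\tau\|_{-s}^2-2\langle\mu,J_\tau^*f\rangle+\|\mu\|_{-s}^2\lesssim\tau N(f)^2 .$$
For $\tau\le\frac14$, write $w_\tau=J_\tau(\mu-w_{2\tau})+J_\tau w_{2\tau}$ to obtain
$$\|w_\tau\|_0\le C(\tau\lambda_i)^{-s}\tau^{1/2}N(f)+(1-\tau)^{-d/2}\|w_{2\tau}\|_0 .$$
For $\tau>\frac14$, we have $\|w_\tau\|_0\lesssim\lambda_i^{-s}N(f)$. The product of the factors $(1-\tau)^{-d/2}$ along a doubling sequence is bounded, so iteration gives $\|w_\tau\|_0\lesssim(\tau\lambda_i)^{-s}\tau^{1/2}N(f)$.

Take $\tau=h$ and put $e=R_i\Pi f$. By (2),
$$\|e\|_s\le\|\mu-w_h\|_{-s}+\|R_i\Phi_i\|\,\|w_h\|_0\lesssim h^{1/2}N(f).$$
Since $D_i^*f=D_i^*\Pi f=\Phi_i^*R_ie+[D_j,D_l]^*(f-e)$, it follows that
$$\|D_i^*f\|\le C(h\lambda_i)^sh^{1/2}N(f)+\big(\|D_j^*f\|^2+\|D_l^*f\|^2\big)^{1/2}.$$
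The induction used for (2) completes the proof. ∎

### 2.2 Hierarchical Composition

To exclude cancellation, we use a familiar property of orthogonal projections: norm lost in one projection cannot be regained in later ones. We need an input $g$ on one side of the first cut whose effect on the other side comes from a source inside one small cell.

Choose coordinates so that the first cut is $\{x_d=0\}$ and $S_1\subset\{x_d\ge0\}$. Let $B_\rho^\pm$ be the two halves of $B(0,\rho)$. The following lemma supplies the input. Its proof is in Appendix A.

**Lemma 3.** *Fix an integer $M\ge s$, on which constants may depend. Let $\rho\le\frac18$ and $0<\delta\le\rho^2$. There are $g\in L^2(B_\rho^-)$ and a decomposition $A^{-1}g=f_0+b+U$ in $H^s$ with these properties.*

*(a) $U=0$ on $\{x_d\ge0\}$, and*
$$\|g\|_0\lesssim\delta^{-s},\quad\|f_0\|_s\lesssim1,\quad N(A^{-1}g)\lesssim\delta^{-1/2},\quad\|b\|_{2s}\lesssim\delta^{M/2}.$$

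*(b) For $0<\tau\le\delta$ and $v\in H^s$,*
$$|\langle f_0,v\rangle_s|\lesssim(\tau/\delta)^{1/2}\big(\|v\|_s+\tau^{-s}\|v\|_{L^2(B_\rho^+)}\big).$$

*(c) If $0<\theta\le c\delta$ and a finite set $T$ has at most $c(\delta/\theta)^{d-1}$ points in $B(0,\delta)\cap\{|x_d|\le\theta\}$, then $\|R_Tf_0\|_s\gtrsim(\theta/\delta)^{1/2}$.*

**Proposition 4.** *Let $2\le\ell\le L$, $\rho=c2^{-\ell}$, $0<\delta\le\rho^2$ and $0<\theta\le h$. Suppose that*

1. *at most $c\theta^{1-d}$ points of $\underline X_1$ are within $\theta$ of the first cut;*
2. *$h\le c\delta$ and $(h/\delta)^s\le c\theta/\delta$;*
3. *either $\ell=L$ or $2^{-\ell/2}\le c(\theta/h)^{s+1/2}$.*

*Then, with $M$ as in Lemma 3,*
$$\|k-k_{\rm hier}\|\ge\delta^s\big(c\,\delta^{-1/2}\theta^{s+1/2}-C\delta^{M/2}h^{s+1/2}\big). \tag{3}$$

*Proof.* We first choose where to place the input. Both $S_1$ and $S_2$ contain a ball of radius $\lambda_1/\Gamma$. Hence $S$ contains a ball of that radius centered on the cut. Let $\mathcal D$ be the concentric disk of half the radius within the cut.

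The closures of the depth-$\ell$ cells in $S_1$ meet the cut in at most $2^\ell$ convex sets, which cover $\mathcal D$. Within the cut, the $t$-neighborhood of the boundary of each has area $O(t)$. Take $t=c2^{-\ell}$. Then, for at least half of the points $z\in\mathcal D$, the disk of radius $t$ about $z$ lies in one closed cell $\overline{S_i}$. By (A1), this cell has a point of height at least $\lambda_i/\Gamma$ within distance $\Gamma\lambda_i$ of $z$. Taking the convex hull shows that $z+B_\rho^+\subset\overline{S_i}$, if the constant in $\rho$ is small enough. Also $z+B^-_\rho\subset\overline{S_2}$.

By condition 1 and averaging, one of these points $z$ satisfies the counting hypothesis of Lemma 3(c) for $T=\underline X_1$. Move the origin to $z$ and take $g$ from Lemma 3.

Put $f=\Phi_2g$ and $u=P_0\Psi_2g-f$. By (2), $\|u\|_s\lesssim(h/\delta)^s$. Let $W$ be the product of the projections along the path from node $1$ to the parent of $i$, with $P_1$ acting first. Define
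$$e=f_0-W(f_0+u).$$
On $S_1$, the error applied to $g$ is $\Phi_1^*f-\Psi_1^*(f+u)$. The function $U$ contributes nothing, and $\Psi_1^*v=(\Phi_i^*-D_i^*)Wv$ on $S_i$. Thus
$$(k-k_{\rm hier})g=e+D_i^*(f_0-e)+D_1^*b\qquad\text{on }S_i. \tag{4}$$

Set $\omega=(\theta/\delta)^{1/2}$ and $Z=\|e\|_s+\omega$. Since $\|W(f_0+u)\|_s\le\|P_1f_0\|_s+\|u\|_s$, Lemma 3(c) and condition 2 give
$$2\langle f_0,e\rangle_s=\|e\|_s^2+\|f_0\|_s^2-\|W(f_0+u)\|_s^2\ge\|e\|_s^2+\|R_1f_0\|_s^2-C\|u\|_s\gtrsim Z^2 .$$
Apply Lemma 3(b) to $v=e$, with $\tau$ a sufficiently small constant multiple of $\theta$. The term containing $\|e\|_s$ is absorbed by $Z^2$, leaving
$$\|e\|_{L^2(S_i)}\gtrsim\theta^sZ^2/\omega\ge\theta^sZ. \tag{5}$$
The constant in (5) does not depend on the number of projections in $W$.

It remains to bound the other terms of (4). If $\ell=L$, then $D_i=0$. Otherwise, we use $D_i^*f_0=D_i^*(f-b)$, Lemma 2 and (2) to get
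$$\|D_i^*(f_0-e)\|\lesssim(h\lambda_i)^s\big((h/\delta)^{1/2}+\|e\|_s\big)\le2^{-\ell/2}(h/\theta)^{s+1/2}\theta^sZ .$$
By condition 3, this is at most half of the lower bound in (5). Finally, $\|D_1^*b\|\lesssim\delta^{M/2}h^{s+1/2}$ by Lemma 2. Using $Z\ge\omega$ and $\|g\|_0\lesssim\delta^{-s}$ proves (3). ∎

**Theorem 5.** *Under (A1)–(A3), for every height $L\ge2$ and every $h\le c$,*
$$c\,h^{s+1/2}\le\|k-k_{\rm hier}\|\le C\,h^{s+1/2},\qquad\text{whereas}\qquad\|k-k_{\rm Nys}\|\le C\,h^{2s}.$$

*Proof.* For the children $j,l$ of a node $i$, the error block is
$$\Phi_j^*\Phi_l-\Psi_j^*P_i\Psi_l=D_j^*\Phi_l+\Phi_j^*D_l-D_j^*D_l+\Psi_j^*R_i\Psi_l .$$
By (2), the last two terms have norm $\lesssim(h\lambda_i)^{2s}$. Since $N(A^{-1}g)\le\|g\|_0$, Lemma 2 bounds the first two by $C\lambda_i^sh^{s+1/2}$. The blocks at one depth act on disjoint cells, and the bounds form a geometric series over the depths. This proves the upper bound.

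For the lower bound, take $M=\lceil s\rceil$ and $\theta=ch$, so that (A3) implies condition 1 of Proposition 4. Let $\ell_0\ge2$ be the least integer satisfying the inequality in condition 3. Then $2^{\ell_0}\le C$. Put $\ell=\min(\ell_0,L)$. Choose a constant $\delta\le\rho^2$ so small that the second term in (3) is at most half the first. Since $s>1$, condition 2 holds when $h\le c$. Every choice is polynomial in $\Gamma$. ∎

One might try to repair the kernel by crowding landmarks toward the cuts, which violates (A3). For $d\ge3$ and fixed height, this does not recover the Nyström rate.

**Theorem 6.** *Fix $d\ge3$, $L\ge2$, $\Gamma$ and $\epsilon>0$. Assume (A1), assume (A2) with $h=\Gamma r^{-1/d}$, and let $|\underline X_1|\le r$. For all sufficiently large $r$, however the landmarks are otherwise placed,*
$$\|k-k_{\rm hier}\|\ge r^{-(s+1/2)/(d-1)-\epsilon}.$$
*Moreover, $(s+\frac12)/(d-1)<2s/d$.*

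*Proof.* Apply Proposition 4 with $\ell=L$, $\theta=cr^{-1/(d-1)}$ and $\delta=r^{-\eta}$, where $0<\eta<\epsilon/s$. Condition 2 holds for small $\eta$ and large $r$, because $s/d>1/2\ge1/(d-1)$. For $M\ge(2s+1)/\eta$, the second term of (3) is negligible. The last assertion is equivalent to $s(d-2)>d/2$. ∎

## 3 Optimal Choice of Landmark Points

Chen et al. (2017, Section 4.2) observe that $\underline X_i\subset S_i$ is not needed for positive-definiteness. We now drop this inclusion and assume only (A1).

Suppose that each nonleaf node inherits all landmarks of its parent. Then $P_i\Psi_j=P_i\Phi_j$ for each child $j$ of $i$. The error block reduces to $\Phi_j^*R_i\Phi_l$, as in the approximation of Katzfuss (2017). The next lemma, proved in Appendix B, makes this block small with a number of landmarks governed by surface area.

**Lemma 7.** *Let $i$ have children $j,l$, and let $0<\theta\le\lambda_i$. Put $\Lambda=1$ if $d\ge3$, and $\Lambda=\log(2+\lambda_i/\theta)$ if $d=2$. There is a set $Y\subset S_i$ with $|Y|\lesssim\Lambda^3(\lambda_i/\theta)^{d-1}$ such that every finite $T\supset Y$ satisfies*
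$$\|\Phi_j^*R_T\Phi_l\|\lesssim\theta^{2s},\qquad\|R_T\Phi_i\|\lesssim\lambda_i^s .$$

Smaller cells need geometrically fewer new landmarks, so inheritance costs only a constant factor.

**Theorem 8.** *Assume (A1). For every height $L$ and every $r\ge C$, there are landmark sets $\underline X_i\subset S$ with $|\underline X_i|\le r$ such that*
$$\|k-k_{\rm hier}\|\lesssim\begin{cases}r^{-2s/(d-1)},&d\ge3,\\ (r/\log^3r)^{-2s},&d=2.\end{cases}$$

*Proof.* Let $0<\theta<\frac12$. At each nonleaf node with $\lambda_i\ge\theta^2$, take $Y_i$ from Lemma 7 with parameter $\theta\lambda_i^{1/2}$. At other nodes, put $Y_i=\emptyset$. Let $\underline X_i$ be the union of these sets over $i$ and its ancestors. Summing $(\lambda_i^{1/2}/\theta)^{d-1}$ along a path gives $|\underline X_i|\lesssim\theta^{1-d}$, with an extra factor $\log^3(1/\theta)$ if $d=2$.

A depth with $\lambda_i\ge\theta^2$ contributes $\lesssim\theta^{2s}\lambda_i^s$ to the error. These contributions sum to $\lesssim\theta^{2s}$.

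Now let $j$ be a nonleaf node at the first depth with $\lambda_j<\theta^2$. All nonleaf nodes in its subtree have the landmarks of its parent. The error on $S_j\times S_j$ is therefore $\Phi_j^*R_j\Phi_j$ with its leaf-diagonal blocks removed. Its norm is at most $2\|R_j\Phi_j\|^2\lesssim\theta^{4s}$. The total error is $\lesssim\theta^{2s}$, and we choose $\theta$ to meet the budget $r$. ∎

The construction keeps the rank-$r$ matrix structure, and its exponent is the best that this structure allows. For smooth interfaces, the exponent is classical in the spectral theory of singular Green operators (Grubb, 1984). We include a direct proof of the bound we need.

**Proposition 9.** *Assume (A1). If $\tilde k$ has rank at most $r$ on $S_1\times S_2$, then $\|k-\tilde k\|\gtrsim r^{-2s/(d-1)}$.*

*Proof.* Put $\varphi(x)=|x|^{2\nu}$, with an extra factor $\log|x|$ if $\nu$ is an integer. The Bessel expansion of $k$ gives
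$$k(\theta x)=p_\theta(x)+\theta^{2\nu}\big(a\varphi(x)+o(1)\big)$$
uniformly for $|x|\le2$ as $\theta\to0$. Here $a\ne0$, and $p_\theta$ is a polynomial of degree at most $2\nu$.

The translates $\varphi(\cdot-y)$, $y\in B_1^-$, are linearly independent on $B_1^+$. Indeed, a linear relation would continue analytically up to the centers, where $\varphi$ is not smooth. So $\varphi(x-y)$ has infinite rank on $B_1^+\times B_1^-$. Fix an integer $M>2s$. There are then unit vectors $w\in L^2(B_1^+)$ and $g\in L^2(B_1^-)$, orthogonal to polynomials of degree less than $M$, with $\iint w(x)\varphi(x-y)g(y)\ne0$.

Place normalized copies $w_z,g_z$ of radius $\theta$ on a grid of spacing $C\theta$ in the disk $\mathcal D$ from Proposition 4. For small $\theta$, the matrix $\langle w_z,A^{-1}g_{z'}\rangle$ has diagonal entries of magnitude $\asymp\theta^{2s}$. Derivatives of $k$ of order $M$ are $O(|x|^{2\nu-M})$. By Taylor's theorem, the other entries are $O\big(\theta^{2s}(|z-z'|/\theta)^{2\nu-M}\big)$.

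Since $M-2\nu>d$, a large spacing constant makes the off-diagonal row and column sums at most half the diagonal. Hence the block of $k$ has $\gtrsim\theta^{1-d}$ singular values that are $\gtrsim\theta^{2s}$. Take $\theta=cr^{-1/(d-1)}$. ∎

## 4 The Randomized Construction

Chen et al. recommend cutting each cell at the median of a random projection, and sampling its landmarks from its training points. We show that this construction satisfies (A1)–(A3) with $\Gamma=r^{o(1)}$.

### 4.1 Partitioning of the Domain

**Lemma 10.** *Let $L\le\bar L$, with $\bar L$ large. Suppose the normal of each cut is uniform on the sphere, conditionally on the cuts above it. Outside an event of probability at most $d2^{-\bar L}$, the following holds. If all cells of depth $\ell$ have volume within a factor $3$ of $2^{-\ell}|S|$, for every $\ell$, then (A1) holds with $\log\Gamma=O(\bar L^{1-2^{1-d}})$.*

*Proof.* Constants here depend only on $d$ and $S$, and we take cells to be closed. Let $a_q(Q)$ be the largest radius of a $q$-dimensional ball in $Q$, and put $b_q=a_1/a_q$. By John's theorem, the $a_q$ are comparable to the semiaxes of the John ellipsoid, and their product is comparable to $|Q|$. If $Q'$ is at most $m$ levels below $Q$, monotonicity and the volume hypothesis give
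$$c2^{-m}a_q(Q)\le a_q(Q')\le a_q(Q). \tag{6}$$
We prove by induction that $\log b_q=O(\bar L^{1-2^{1-q}})$ for all cells. The case $q=1$ is trivial, and the case $q=d$ implies (A1).

For the step from $q$ to $q+1$, put $m=\lceil\bar L^{1-2^{-q}}\rceil$. Let $\pi_Q$ project onto the span of the $q$ longest John axes of $Q$. Call a cut with normal $\mathbf n$ *bad* if $|\pi_Q\mathbf n|<4^{-m}$ for some $Q$ among the cell being cut and its $m-1$ nearest ancestors. This has conditional probability at most $Cm4^{-m}\le2^{-m}$. Take a union bound over paths and over subsets of each path. With probability at least $1-2^{-\bar L}$, every path has fewer than $\lceil3\bar L/m\rceil$ bad cuts.

Suppose $Q'$ arises from $Q$ by at most $m$ good cuts, and that $a_q(Q)\ge C'8^ma_{q+1}(Q)$ for a large constant $C'$. Write $\pi=\pi_Q$. Let $y$ be the center of a $q$-ball of radius $a=a_q(Q')$ in $Q'$.

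Differences of points of $Q$ have component $O(a_{q+1}(Q))$ orthogonal to the range of $\pi$. By (6), every unit vector $u$ parallel to the $q$-ball therefore satisfies $|u-\pi u|\le4^{-m}/4$. For each of the cuts, choose $u$ with $\pi u$ in the direction of $\pi\mathbf n$. Then $u\cdot\mathbf n\ge|\pi\mathbf n|/2$, so $y$ is at distance at least $a|\pi\mathbf n|/2$ from that cut.

On the other hand, $|(x-y)\cdot\mathbf n|\le3a_1(Q)|\pi\mathbf n|$ for $x\in Q$. Thus $Q'$ contains $y+\frac a{6a_1(Q)}(Q-y)$, which gives
$$b_{q+1}(Q')\le6\,b_q(Q')\,b_{q+1}(Q). \tag{7}$$

Let $B$ be the inductive bound on $b_q$. Split the path to any cell into $O(\bar L/m)$ segments, each consisting of one bad cut or at most $m$ good cuts. By (6) and (7), each segment either multiplies $b_{q+1}$ by at most $CB$, or ends with $b_{q+1}\le C16^mB$. Hence
$$\log b_{q+1}=O\big(m+(\bar L/m)(1+\log B)\big)=O(\bar L^{1-2^{-q}}).\qquad∎$$

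### 4.2 Matrix View

Let $K$, $K_{\rm hier}$ and $K_{\rm Nys}$ be the kernel matrices on the training set $X$.

**Theorem 11.** *Fix $\beta>1$, and let $n=2^Lr\le r^\beta$ with $L\ge2$. Let $X$ consist of $n$ independent uniform points in $S$. Cut each cell at the sample median along an independent uniform direction, and let $\underline X_i$ be a uniformly random $r$-subset of $X\cap S_i$. With probability tending to one as $r\to\infty$,*
$$\|k-k_{\rm hier}\|=r^{-(s+1/2)/d+o(1)},\qquad\|k-k_{\rm Nys}\|\le r^{-2s/d+o(1)}.$$
*If also $n\ge r^\gamma$ for a fixed $\gamma>1+1/(2s-d)$, then*
$$\tfrac1n\|K-K_{\rm hier}\|_2\ge r^{-(s+1/2)/d-o(1)},\qquad\tfrac1n\|K-K_{\rm Nys}\|_2\le r^{-2s/d+o(1)}.$$

*Proof.* Put $\bar L=\lceil\beta\log_2r\rceil$ and $p(B)=|B\cap S|/|S|$. Balls and intersections of at most $\bar L$ half-spaces form a class of VC dimension $O(\bar L\log\bar L)$. By the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5.1), with probability tending to one all such sets satisfy
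$$\big|\,|X\cap B|-np(B)\big|\le\tfrac12np(B)+\log^3r. \tag{8}$$
This gives the volume hypothesis of Lemma 10. So (A1) holds with $\Gamma=r^{o(1)}$.

By (8), a ball in $S_i$ of relative volume $\log^4r/r$ holds a comparable fraction of $X\cap S_i$. It misses $\underline X_i$ with probability $\exp(-\Omega(\log^4r))$. By (A1) and convexity, polynomially many such balls come within $\lambda_ir^{-1/d+o(1)}$ of every point of $S_i$. A union bound gives (A2) with $h=r^{-1/d+o(1)}$. Likewise, every point of a leaf is within $n^{-1/d}r^{o(1)}$ of a training point in that leaf.

The points within $h$ of the first cut form an $O(h)$ fraction of $X$. By Markov's inequality, with probability tending to one they include at most $rh\log r=r^{o(1)}h^{1-d}$ points of $\underline X_1$. This gives (A3) after enlarging $\Gamma$. Theorem 5 now proves the first assertion.

For the matrices, let $E=k-k_{\rm hier}$. On each leaf, $E(\cdot,y)$ is the restriction of $k(\cdot,y)$ minus its image under a product of projections. This function has bounded $H^s$ norm. Let $u=\int E(\cdot,y)\,d\zeta(y)$ for a signed measure $\zeta$. Applying Lemma 1 on each of the $n/r$ leaves gives
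$$\|u\|_{L^2(S)}\le r^{o(1)}\big(n^{-1/2}\|u|_X\|_2+\eta\,|\zeta|(S)\big),\qquad\eta=n^{-s/d}(n/r)^{1/2}.$$
Take $\zeta$ first with an $L^2$ density and then supported on $X$. We obtain
$$\|E\|\le r^{o(1)}\big(n^{-1/2}\|E\|_{L^2\to\ell^2(X)}+\eta\big),$$
$$\|E\|_{\ell^2(X)\to L^2}\le r^{o(1)}\big(n^{-1/2}\|K-K_{\rm hier}\|_2+\eta\sqrt n\big).$$
The two mixed norms are equal by symmetry. Hence $\|E\|\le r^{o(1)}(n^{-1}\|K-K_{\rm hier}\|_2+\eta)$. The condition on $\gamma$ makes $\eta$ polynomially smaller than $r^{-(s+1/2)/d}$, which proves the lower bound.

Finally, $\|K-K_{\rm Nys}\|_2$ is the supremum of $\sum_{x\in X}v(x)^2$ over unit vectors $v\in H^s$ that vanish on $\underline X_0$. Apply (1) on a cover of bounded overlap by balls of radius $r^{-1/d+o(1)}$. By (8), each ball holds at most $nr^{-1+o(1)}$ training points. Summing gives the last bound. ∎

## 5 Concluding Remarks

For Matérn kernels on shape-regular trees, quasi-uniform landmarks confined to their cells reduce the order of approximation from $2s$ to $s+\frac12$. The tree structure itself is not the obstacle. With inherited, graded landmarks it keeps the order $2s$ and reduces the dimension in the rate from $d$ to $d-1$, up to logarithms when $d=2$.

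These results are asymptotic in fixed dimension, and the base kernel carries no added nugget. They concern approximation of the kernel and do not bound prediction error, so they do not contradict the experiments of Chen et al. We do not know whether the exponent in Theorem 6 is attained, or whether that theorem extends to unbounded height.

## Appendix A. Proof of Lemma 3

The operator $A$ has a symbol of order $2s$. Away from the origin, its convolution kernel $\mathsf a$ therefore satisfies (Stein, 1993, Chapter VI)
$$|\partial^\gamma\mathsf a(x)|\lesssim|x|^{-d-2s-|\gamma|}. \tag{9}$$
By scaling, (9) holds uniformly for $(m^2-\Delta)^s$ with $0<m\le1$.

**The profile.** Write $x=(x',x_d)$ and $t_-=\max(-t,0)$. Choose smooth functions $\alpha(x')$ and $\beta(x_d)$, each supported within distance $\frac12$ of the origin. We require $\partial_1^M\alpha=1$ for $|x'|\le\frac14$, and $\beta(t)=e^t$ near $0$. Put
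$$u_0(x)=\alpha(x')\beta(x_d)(x_d)_-^s,\qquad u(x)=\delta^{s-d/2}u_0(x/\delta),\qquad U=(\delta\partial_1)^Mu .$$
Up to a Schwartz function, $\hat u_0$ is a constant multiple of $\hat\alpha(\xi')(1-i\xi_d)^{-s-1}$. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, it follows that
$$\|U\|_s\lesssim1,\qquad\int_{|\xi|>R}\langle\xi\rangle^{2s}|\hat U|^2\lesssim(R\delta)^{-1}\quad(R\ge1/\delta). \tag{10}$$

We claim that
$$\|(\delta\partial_1)^jAu\|_{L^2(\{x_d<0\})}\lesssim\delta^{-s},\qquad0\le j\le M. \tag{11}$$
This is a Wiener–Hopf calculation (cf. Eskin, 1981). After rescaling, we must bound the $x_1$-derivatives of $(\delta^2-\Delta)^su_0$ on the lower half-space. The Schwartz part is harmless. For the rest, put $\sigma=\delta^2+|\xi'|^2$ and write
$$\frac{(\sigma+\xi_d^2)^s}{(1-i\xi_d)^{s+1}}=(1+i\xi_d)^s\cdot\frac1{1-i\xi_d}\Big(1+\frac{\sigma-1}{1+\xi_d^2}\Big)^s .$$
Taylor expansion of the last two factors in $(1+i\xi_d)^{-1}$ turns this into
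$$\sum_{j\le\lceil s\rceil}p_j(\sigma)(1+i\xi_d)^{s-j}+O\big(\langle\xi'\rangle^{p}\langle\xi_d\rangle^{-1}\big),$$
with polynomials $p_j$ and an exponent $p=p(s)$. The expansion converges when $|\xi_d|$ exceeds a fixed multiple of $\langle\xi'\rangle$, and elsewhere the remainder bound is trivial.

After multiplication by $\hat\alpha(\xi')$, each term of the sum is the Fourier transform of a distribution supported in $\{x_d\ge0\}$. The remainder is in $L^2$, even after multiplication by powers of $\xi_1$. This proves (11).

**Part (a).** Let $\chi$ be a cutoff at scale $\rho$, equal to one on $B(0,\rho/4)$ and supported in $B(0,\rho/2)$. Let $G$ equal $\chi Au$ on $\{x_d<0\}$ and zero elsewhere. Define
$$g=(\delta\partial_1)^MG,\qquad Af_0=g-(\delta\partial_1)^M(\chi Au),\qquad Ab=-(\delta\partial_1)^M\big((1-\chi)Au\big).$$
Then $A^{-1}g=f_0+b+U$, and $Af_0$ is supported in $\overline{B^+_{\rho/2}}$.

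By (11), $\|G\|_0+\|g\|_0\lesssim\delta^{-s}$. Since $M\ge s$, treating $|\xi|\le1/\delta$ and $|\xi|>1/\delta$ separately gives
$$\langle\xi\rangle^{-2s}|\hat g|^2\le\delta^{2s}\big(|\hat G|^2+|\hat g|^2\big).$$
Hence $\|A^{-1}g\|_s\lesssim1$. Interpolation with $\|A^{-1}g\|_{2s}\lesssim\delta^{-s}$ gives $\|A^{-1}g\|_{s+1}\lesssim\delta^{-1}$.

The supports of $u$ and $1-\chi$ are at least $\rho/8$ apart. By (9) and Young's inequality,
$$\|b\|_{2s}\lesssim(\delta/\rho)^M\rho^{-2s}\|u\|_0\lesssim\delta^{M/2},$$
since $\|u\|_0\lesssim\delta^s$ and $\delta\le\rho^2$. Together with (10), this proves (a).

**Part (b).** These estimates show that $f_0=A^{-1}g-b-U$ also satisfies (10). Summing over dyadic frequency shells gives
$$\int\min(1,\tau^2\langle\xi\rangle^2)\langle\xi\rangle^{2s}|\hat f_0|^2\lesssim\tau/\delta .$$
Let $w$ be the convolution of $Af_0$ with a mollifier of scale $\tau$ supported in $B_\tau^+$. Then $w\in L^2(B_\rho^+)$. Since $s\ge1$, the last display implies
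$$\|Af_0-w\|_{-s}+\tau^s\|w\|_0\lesssim(\tau/\delta)^{1/2}.$$
Now write $\langle f_0,v\rangle_s=\langle Af_0-w,v\rangle+\int wv$.

**Part (c).** There is $\psi\in C_c^\infty(B(0,1))$ with $\int(y_d)_-^s(-\Delta)^s\psi\,dy=1$. Otherwise, by homogeneity and density, this integral would vanish for all Schwartz functions $\psi$. The Fourier transform of $(y_d)_-^s$ would then be supported at the origin, which is impossible because $(y_d)_-^s$ is not a polynomial.

Consider the disjoint balls $B(z,\theta)$ with $z\in3\theta\mathbb Z^{d-1}\times\{0\}$ and $|z|\le\delta/8$. By hypothesis, $m\asymp(\delta/\theta)^{d-1}$ of them miss $T$. Let $v$ be the sum of $\psi_z=\psi((\cdot-z)/\theta)$ over those balls. Then $v$ vanishes on $T$. Interpolation between integer orders gives
$$\|v\|_s+\theta^{-s}\|v\|_0\lesssim V,\qquad V=\sqrt m\,\theta^{d/2-s}.$$
Moreover,
$$\langle U,\psi_z\rangle_s=\delta^{-d/2}\theta^{d-s}\int(\partial_1^M\alpha)\Big(\frac{z'+\theta y'}\delta\Big)\,\beta\Big(\frac{\theta y_d}\delta\Big)\,(y_d)_-^s\,(\theta^2-\Delta)^s\psi(y)\,dy .$$
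By (9), the integrand is $O((1+|y|)^{-d-s})$. So the integral tends to $1$ as $\theta/\delta\to0$, uniformly in $z$ and $\delta$. Thus $\langle U,v\rangle_s\gtrsim(\theta/\delta)^{1/2}V$.

On the other hand,
$$|\langle A^{-1}g-b,v\rangle_s|\le(\|g\|_0+\|b\|_{2s})\|v\|_0\lesssim(\theta/\delta)^sV.$$
For $\theta\le c\delta$, we conclude that $|\langle R_Tf_0,v\rangle_s|=|\langle f_0,v\rangle_s|\gtrsim(\theta/\delta)^{1/2}\|v\|_s$. ∎

## Appendix B. Proof of Lemma 7

The proof is a weighted energy estimate in the manner of Agmon (1982). The weight is polynomial because $A$ need not be local.

**Three estimates.** Let $0<w\lesssim\operatorname{diam}S$. First, if the supports of $u,y\in H^s$ are at least $w$ apart, then
$$|\langle u,y\rangle_s|\lesssim w^{-2s}\|u\|_0\|y\|_0,\qquad|\langle u,y\rangle_s|\lesssim w^{-s}\|u\|_s\|y\|_0. \tag{12}$$
The first bound follows from (9). For the second, let $\zeta$ be a mollifier of radius $w/2$ whose moments of orders $1,\dots,\lceil s\rceil$ vanish. Then $\|A(\zeta*u)\|_0\lesssim w^{-s}\|u\|_s$ and $\|u-\zeta*u\|_0\lesssim w^s\|u\|_s$. Apply the first bound to $u-\zeta*u$.

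Next, let $\chi$ be smooth with $|\partial^\gamma\chi|\lesssim w^{-|\gamma|}$, and let $\mathcal N$ be the $w$-neighborhood of its support. Put $\|u\|_{t,w}=\|(w^{-2}-\Delta)^{t/2}u\|_0$. Then
$$\|\chi u\|_s\lesssim\|u\|_s+w^{-s}\|u\|_{L^2(\mathcal N)}, \tag{13}$$
$$|\langle\chi u,y\rangle_s-\langle u,\chi y\rangle_s|\lesssim w^{-1}\|u\|_{s-1,w}\|y\|_{s,w}. \tag{14}$$
To see these, rescale by $w$. Estimate (13) follows from a partition of unity at unit scale, since on a ball the $H^s$ norm is equivalent to the top-order seminorm plus the $L^2$ norm.

For (14), the symbol $(w^2+|\xi|^2)^s$ is, uniformly in $w$, a symbol of order $2s$ plus a bounded, compactly supported function. The commutator of the first part with $\chi$ has order $2s-1$ (Stein, 1993, Chapter VI). The second part is bounded on $L^2$.

**The landmarks.** Put $\alpha=\frac25$ if $d\ge3$, and $\alpha=\frac12$ if $d=2$. In each child cell, let $t(x)$ be the distance to the boundary of that cell. Define
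$$\varepsilon(x)=\kappa\theta\big(1+t(x)/\theta\big)^\alpha,\qquad\kappa=c/\Lambda .$$
Construct $Y$ separately in each child: as long as some $x$ is farther than $c_0\varepsilon(x)$ from the chosen points, add it. By convexity, the level sets of $t$ have area $\lesssim\lambda_i^{d-1}$. Packing therefore gives
$$|Y|\lesssim\int_{S_i}\varepsilon^{-d}\lesssim(\kappa\theta)^{-d}\lambda_i^{d-1}\int_0^{\Gamma\lambda_i}(1+t/\theta)^{-\alpha d}\,dt\lesssim\Lambda^3(\lambda_i/\theta)^{d-1}.$$

Let $\mathcal V$ be the space of functions in $H^s$ that vanish on $T$. Lemma 1 gives
$$\|\varepsilon^{-s}v\|_{L^2(S_i)}\lesssim\|v\|_s\qquad(v\in\mathcal V). \tag{15}$$
This already proves $\|R_T\Phi_i\|\lesssim\lambda_i^s$.

**The weight.** Let $\sigma$ be the regularized distance to the boundary in $S_j$, its negative in $S_l$, and zero elsewhere. By Stein (1970, Chapter VI), $\sigma$ is Lipschitz, and inside the two cells it satisfies $|\sigma|\asymp t$ and $|\partial^\gamma\sigma|\lesssim t^{1-|\gamma|}$.

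Let $m$ be a smooth positive function of $\sigma/\theta$ that equals $1$ for $|\sigma|\le16\theta$, and equals $|\sigma/\theta|^{\pm\alpha s}$ for $\pm\sigma\ge32\theta$. We claim that
$$\langle mv,v/m\rangle_s\ge\tfrac12\|v\|_s^2\qquad(v\in\mathcal V). \tag{16}$$

Take a smooth dyadic partition of unity $\{\chi_a\}_{a\in\mathbb Z}$ in the variable $\sigma$. Here $\chi_0$ is supported where $|\sigma|\le2\theta$, and for $a\ge1$ the function $\chi_{\pm a}$ is supported where $2^{a-1}\theta\le\pm\sigma\le2^{a+1}\theta$. Discard the indices with $\chi_a\equiv0$, and put
$$w_a=2^{|a|}\theta,\qquad\varepsilon_a=\kappa\theta2^{\alpha|a|},\qquad\eta_a=\kappa2^{(2\alpha-1)|a|}.$$
Then $\varepsilon_a/w_a\le\eta_a\le1$ and $\sum_a\eta_a\lesssim\kappa\Lambda$.

Normalize $\|v\|_s=1$ and set $v_a=\chi_av$. For $a\ne0$, (15) and (13) give
$$\|v_a\|_0\lesssim\varepsilon_a^s,\qquad\|v_a\|_{s,w_a}\lesssim1,\qquad\|v_a\|_{s-1,w_a}\lesssim\varepsilon_a ,$$
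where the third bound interpolates the first two. We must bound the sum over $a,b$ of
$$I_{ab}=\langle mv_a,v_b/m\rangle_s-\langle v_a,v_b\rangle_s .$$

Suppose first that $|a-b|\le2$. If $|a|,|b|\le3$, then $I_{ab}=0$. Otherwise, $a$ and $b$ are nonzero and have the same sign. Apply (14) with $u=v_a$ and $y=2^{\alpha sa}v_b/m$, taking for $\chi$ a cutoff of $2^{-\alpha sa}m$ that agrees with it on both supports. By (13), $\|y\|_{s,w_a}\lesssim1$. Hence $|I_{ab}|\lesssim\varepsilon_a/w_a\le\eta_a$.

If $|a-b|\ge3$, the supports are $\gtrsim\max(w_a,w_b)$ apart. Put $p=m-1$ and $q=1/m-1$. These terms sum to
$$\sum_{|a-b|\ge3}\langle pv_a,qv_b\rangle_s+\sum_b\Big\langle v-\sum_{|a-b|\le2}v_a,\ (p+q)v_b\Big\rangle_s .$$
The functions $pv_a$ and $qv_a$ vanish for $|a|\le3$. Otherwise, their $L^2$ norms are $\lesssim2^{\alpha s|a|}\varepsilon_a^s=(w_a\eta_a)^s$. For $|b|\ge4$, the left argument in the second sum has $H^s$ norm $\lesssim1$. By (12), the two sums are $\lesssim(\sum_a\eta_a^s)^2$ and $\lesssim\sum_b\eta_b^s$, respectively.

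Altogether, $|\sum_{a,b}I_{ab}|\lesssim\kappa\Lambda$. This is at most $\frac12$ when the constant in $\kappa$ is small, which proves (16).

**Conclusion.** Let $g\in L^2(S_l)$, and put $e=R_T\Phi_lg$ and $v=me$. The functions $e$, $v$ and $mv$ belong to $\mathcal V$, and $\langle e,y\rangle_s=\int gy$ for $y\in\mathcal V$. On $S_l$ we have $m\varepsilon^s\lesssim\theta^s$. By (16) and (15),
$$\tfrac12\|v\|_s^2\le\langle mv,e\rangle_s=\int_{S_l}g\,mv\lesssim\theta^s\|g\|_0\|v\|_s .$$
On $S_j$ we have $\varepsilon^s/m\lesssim\theta^s$. A second use of (15) gives
$$\|\Phi_j^*R_T\Phi_lg\|_{L^2(S_j)}=\|v/m\|_{L^2(S_j)}\lesssim\theta^s\|v\|_s\lesssim\theta^{2s}\|g\|_0 .\qquad∎$$
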